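\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}

\title{Verifier-Gated On-policy Distillation:\\ Sharp Step Sizes and Arbitrary Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy Distillation with Verifiable Reward (OPDVR) keeps a teacher's token-level signal only when its sign agrees with a verifier. Its known guarantee is that one mirror step improves task success and, for step sizes $\eta\le1/2$, also reduces the KL divergence to the teacher. However, the teacher's log-ratio must be exactly linear in the student's action value, and later steps are not covered. We prove joint improvement for \textbf{every teacher whose log-ratio strictly increases with the action value}, and we determine the \textbf{exact step-size limit} in closed form in terms of one slope parameter. For the original teachers the limit is $4/5$. Up to $4/5$ no $f$-divergence to the teacher increases, and beyond it the KL divergence can grow by an arbitrary amount. Furthermore, we analyze the whole training run for an \textbf{arbitrary frozen teacher} of full support. For $\eta\le1$, forward KL and total variation never increase, and the accuracy shortfall relative to the teacher, summed over all steps, obeys a vocabulary-independent bound with an optimal constant. The student converges to a policy whose accuracy equals the teacher's plus the expected token-level mismatch that remains.
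\end{abstract}

\section{Introduction}

Reasoning models are commonly post-trained with two kinds of feedback. Reinforcement learning with verifiable rewards (RLVR) scores a finished response as right or wrong \citep{shao2024}. On-policy distillation (OPD) scores each sampled token by the teacher--student log-ratio \citep{agarwal2024}. \citet{lin2026} merge the two in OPDVR, which retains positive log-ratios on correct responses and negative log-ratios on incorrect ones. Their joint improvement theorem concerns the population mirror update of this method. For a \emph{soft-value} teacher, one update cannot lower task success, and it cannot raise the KL divergence to the teacher if $\eta\le1/2$.

This theorem leaves three questions open. It does not say whether $1/2$ is the true limit. Its hypothesis confines the teacher to a one-parameter family at each prefix, which in general excludes even the exact solution of KL-regularized RLVR. Finally, the hypothesis ties the teacher to the \emph{current} student. With a frozen teacher it need not survive one update, so the theorem cannot be iterated.

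In this work, we answer all three. We first let the log-ratio be any nondecreasing function of the action value whose slope grows by at most a factor $L$. Joint improvement then holds up to a step size $\eta^\star(L)$ that we compute exactly, with \textbf{$\eta^\star(1)=4/5$} and $\eta^\star(L)=1/L$ once $L$ reaches the golden ratio. The conclusion is also stronger, since the KL divergence falls by at least the divergence between the old and new students. The earlier proof bounds a Lipschitz constant of the gate and integrates along a path. We compare the endpoints directly, and we use the normalizing constant to locate the point where the two students cross.

We then drop every relation between teacher and student. Reverse KL is no longer monotone at any positive step size, but forward KL and total variation are. A one-sided potential shows that \textbf{the student's total accuracy shortfall over an infinite run is finite}. We also identify the limit, which shows exactly where the gate allows a student to stay ahead of its teacher. All results concern the tabular mirror update studied by \citet{lin2026}, and we report no experiments.

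\section{Related Work}

\paragraph{Combining OPD with a Verifier}
Verifier outcomes have been used to filter trajectories \citep{akhondzadeh2026}, to rescale or mask tokens \citep{xu2026sg,lin2026}, and to build dense signals by projection \citep{shi2026}. \citet{xu2026r2} give a covariance condition under which a soft gate makes more first-order progress than plain OPD. The closest result to ours is Theorem~A.2 of \citet{lin2026}, which to our knowledge is the strongest finite-step guarantee for the OPDVR update. Our Theorem~\ref{thm:main} contains it.

\paragraph{Improvement Guarantees for Distillation}
\citet{agrawal2026} show that reverse-KL distillation from a better teacher can lower the reward. They prove local improvement and sublinear regret for a forward cross-entropy method. \citet{sabbaghi2026} obtain one-step reward improvement by weighting teacher actions with the student's advantage. Both guarantees come from changing the objective. We leave the OPDVR update as it is and control reward and teacher matching together.

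\paragraph{Mirror Updates and Proof Techniques}
Without a gate, the mirror update interpolates geometrically toward the teacher and reduces KL for step sizes up to one \citep{chopin2023}. Updates driven by a transformed advantage are studied by \citet{li2025}. The gate differs from both, because it gives each token its own step size toward the teacher. We use several classical tools: the three-point identity behind the Pythagorean inequality for KL \citep{csiszar1975}, the crossing criterion for convex order \citep{karlin1963}, statewise potentials averaged along a comparator's trajectories \citep{evendar2009,agarwal2021}, and Fej\'er monotonicity combined with an error bound \citep{hoffman1952,bauschke1996}. The new ingredients are Lemma~\ref{lem:cross}, its matching construction, and the potential inequality in Lemma~\ref{lem:local}.

\section{Preliminaries}

\subsection{The Verifier-Gated Mirror Update}

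\paragraph{Setup.}
A prompt is drawn from a fixed distribution on a finite set. A policy then emits $H$ tokens from a finite vocabulary, and a verifier returns $Y\in\{0,1\}$ for the finished response, possibly at random. A prefix $s$ consists of the prompt and the tokens so far. Students and teachers have full support throughout, so they all reach the same prefixes, and we consider only those. For a policy $p$, write $p_s=p(\cdot\mid s)$, $J(p)=\Pr_p(Y=1)$ and $Q^p(s,a)=\Pr_p(Y=1\mid s,a)$. The performance-difference identity \citep{kakade2002} states that for any policies $r$ and $p$,
\begin{equation}\label{eq:pdl}
J(r)-J(p)=\E_{\tau\sim r}\sum_{t=1}^H\sum_a\bigl(r(a\mid s_t)-p(a\mid s_t)\bigr)Q^p(s_t,a).
\end{equation}
Logarithms are natural, $[u]_+=\max\{u,0\}$, and $\TV$ is half the $\ell_1$ distance.

\paragraph{Mirror update.}
Let $p$ be the student, $T$ the teacher, and $z(s,a)=\log[T(a\mid s)/p(a\mid s)]$. OPDVR gives a token the reward $Y[z]_+-(1-Y)[-z]_+$. Averaging over the student's continuation and taking a KL mirror step \citep{geist2019} at every prefix gives
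\begin{equation}\label{eq:update}
\bar c=Q^p[z]_+-(1-Q^p)[-z]_+,
\qquad
p^+(a\mid s)=\frac{p(a\mid s)e^{\eta\bar c(s,a)}}{W_s},
\end{equation}
where $W_s$ is the normalizing constant.

\subsection{Joint Improvement for Soft-Value Teachers}

A teacher is \emph{soft-value} if $T(a\mid s)\propto p(a\mid s)e^{\beta_sQ^p(s,a)}$ at each prefix, with $\beta_s>0$. For such teachers, \citet[Theorem~A.2]{lin2026} prove that $J(p^+)\ge J(p)$ for all $\eta>0$, and that $\KL(p_s^+\Vert T_s)\le\KL(p_s\Vert T_s)$ for $\eta\le1/2$. A prefix with nonconstant $Q^p(s,\cdot)$ makes both inequalities strict. Our proofs do not rely on this result.

\section{Theoretical Analysis}

\subsection{Revisiting the Teacher Assumption}

We replace the linear exponent of a soft-value teacher by a monotone one.

\begin{assumption}[$L$-regular teacher]\label{asm:reg}
Let $L\ge1$. At every prefix $s$ there is a continuous, piecewise $C^1$ function $\phi_s$ on $I_s=[\min_aQ^p(s,a),\max_aQ^p(s,a)]$ such that
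$T(a\mid s)\propto p(a\mid s)e^{\phi_s(Q^p(s,a))}$ and, wherever the derivatives exist,
\begin{equation}\label{eq:slope}
0\le\phi_s'(q')\le L\,\phi_s'(q)\qquad\text{for all }q\le q'.
\end{equation}
\end{assumption}

Only finitely many values of $\phi_s$ matter, so piecewise linear interpolation shows that the following teachers qualify.
\begin{itemize}
\item \textbf{Concave tilts ($L=1$).} Every concave nondecreasing exponent is allowed, including the linear exponent of a soft-value teacher.
\item \textbf{The RLVR-trained teacher ($L=1$).} For a deterministic verifier, the optimum of RLVR with a sequence-level KL penalty toward $p$ is $T(\tau)\propto p(\tau)e^{\beta Y(\tau)}$ on each prompt. Summing over continuations gives $\phi_s(q)=\log(1+(e^\beta-1)q)$. This is strictly concave, so the teacher is not soft-value if $Q^p(s,\cdot)$ takes three distinct values at some prefix.
\item \textbf{All strictly monotone teachers.} If $z(s,\cdot)$ is a strictly increasing function of $Q^p(s,\cdot)$ at every prefix, the assumption holds for some finite $L$.
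\end{itemize}

\subsection{Joint Improvement: The Exact Step Size}

Let $L_0=(1+\sqrt5)/2$, and define
\begin{equation}\label{eq:star}
\eta^\star(L)=
\begin{cases}
\dfrac{\bigl(1+\sqrt{2-L}\bigr)^2}{3+2\sqrt{2-L}},&1\le L\le L_0,\\[10pt]
1/L,&L\ge L_0.
\end{cases}
\end{equation}
The two expressions agree at $L_0$. Note that $\eta^\star(1)=4/5$ and $\eta^\star(2)=1/2$.

\begin{theorem}[Sharp joint improvement]\label{thm:main}
Under Assumption~\ref{asm:reg}, the following hold for Equation~\ref{eq:update}.
\begin{itemize}
\item[(i)] $J(p^+)\ge J(p)$ for all $\eta>0$.
\item[(ii)] If $0<\eta\le\eta^\star(L)$, then at every prefix
\begin{equation}\label{eq:pyth}
\KL(p_s^+\Vert T_s)\le\KL(p_s\Vert T_s)-\KL(p_s\Vert p_s^+).
\end{equation}
\end{itemize}
If $T_s\ne p_s$ at some prefix $s$, then $p_s^+\ne p_s$ and \textup{(i)} is strict. Moreover, the threshold is exact:
\begin{itemize}
\item[(iii)] For all $L\ge1$, $\eta>\eta^\star(L)$ and $B>0$, there is an instance with $H=2$, three tokens, a deterministic verifier and an $L$-regular teacher in which
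$\KL(p_s^+\Vert T_s)>\KL(p_s\Vert T_s)+B$ at the initial prefix. For $L=1$ this teacher is soft-value.
\end{itemize}
\end{theorem}

For soft-value teachers, the same range of step sizes controls every $f$-divergence. Write $D_f(r\Vert T)=\sum_aT(a)f(r(a)/T(a))$, where $f$ is convex on $(0,\infty)$ and $f(1)=0$.

\begin{proposition}[All $f$-divergences]\label{prop:f}
Suppose that Assumption~\ref{asm:reg} holds, with Equation~\ref{eq:slope} valid for all $q,q'$ in either order. If $0<\eta\le\eta^\star(L)$, then $D_f(p_s^+\Vert T_s)\le D_f(p_s\Vert T_s)$ for every $f$ and every prefix. In particular, this holds for soft-value teachers and $\eta\le4/5$.
\end{proposition}

\subsection{Interpreting the Threshold}

The construction behind part~(iii) gives an informal explanation of the number $4/5$. For a soft-value teacher, $z=\beta(Q^p-b)$ for some level $b$. When $\beta$ is large, the update moves away from the teacher if two effects occur together.
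\begin{itemize}
\item \textbf{Overshoot among poor tokens.} Near value zero, $\eta\bar c$ has slope $\eta(1+b)$ as a function of $z$. If this exceeds one, the student can move its mass to a token that the teacher likes even less than the student's current favorite.
\item \textbf{Neglect of the teacher's favorite token.} The gate shrinks the reward of a good token of value $q$ by the factor $q$. That token can remain negligible after the update if $(q-b)(1/\eta-q)>b$, which requires $(1/\eta-b)^2>4b$.
\end{itemize}
The two conditions meet at $\eta=4/5$, $b=1/4$ and $q=3/4$. A bound on the slope alone rules out the first effect for all $b$ and therefore stops at $1/2$.

\subsection{Training Dynamics with an Arbitrary Teacher}

Since $\eta^\star(L)\to0$, no positive step size makes reverse KL monotone for all teachers. A guarantee for the whole run is nevertheless available. Freeze $T$ and let $p^{k+1}=(p^k)^+$, recomputing $Q^p$ and $z$ at each step. Define
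\begin{equation}\label{eq:psi}
\psi(z)=\int_0^{[z]_+}\frac{1-e^{-u}}{u}\,du,
\qquad
\Psi(p)=\E_{\tau\sim T}\sum_{t=1}^H\psi\!\left(\log\frac{T(a_t\mid s_t)}{p(a_t\mid s_t)}\right).
\end{equation}
Call a token \emph{winning} at $s$ if $Q^p(s,a)=1$, \emph{losing} if $Q^p(s,a)=0$, and \emph{undecided} otherwise. These classes are the same for every policy $p$ of full support.

\begin{theorem}[Arbitrary frozen teacher]\label{thm:run}
Let $p^0$ and $T$ be any policies of full support, and let $0<\eta\le1$.
\begin{itemize}
\item[(i)] At every prefix, $\KL(T_s\Vert p^k_s)$ and $\TV(T_s,p^k_s)$ are nonincreasing in $k$.
\item[(ii)] The total shortfall satisfies
\begin{equation}\label{eq:regret}
\sum_{k=0}^\infty\bigl[J(T)-J(p^k)\bigr]_+\le\frac{\Psi(p^0)}{\eta}.
\end{equation}
\item[(iii)] The iterates converge geometrically, at an instance-dependent rate, to a policy $p^\infty$. It agrees with $T$ on undecided tokens, is at least $T$ on winning tokens, and is at most $T$ on losing tokens. Its accuracy is
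\begin{equation}\label{eq:limit}
J(p^\infty)=J(T)+\E_{\tau\sim T}\sum_{t=1}^H\TV\bigl(T_{s_t},p^\infty_{s_t}\bigr).
\end{equation}
\end{itemize}
For each $\eta\in(0,1]$, the factor $1/\eta$ in \textup{(ii)} is the smallest possible. For each $\eta>1$, both \textup{(i)} and \textup{(ii)} can fail.
\end{theorem}

The bound in Equation~\ref{eq:regret} does not involve the vocabulary size or the number of steps. It also needs no lower bound on how often the gate is open. If the initial log-ratios are at most $B\ge1$, then $\Psi(p^0)\le H(1+\log B)$. Hence at most $H(1+\log B)/(\eta\varepsilon)$ iterates ever trail the teacher by more than $\varepsilon$.

Exact values are not needed for the first two parts. Suppose that each $Q^{p^k}(s,a)$ is replaced by a conditionally unbiased estimate in $[0,1]$, such as the verdict on one rollout from $(s,a)$. Then (i) holds surely and (ii) holds in expectation.

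Part~(iii) extends the two-token example of \citet[Appendix~C.3]{lin2026}, in which the student keeps its lead over the teacher. A lasting lead can arise only at prefixes that offer both a winning and a losing token. If there are none, then $p^\infty=T$ even when the student started out better, so monotone success cannot hold for all teachers. All proofs are in Appendix~\ref{sec:proofs}.

\section{Conclusion}

We extended the joint improvement guarantee for OPDVR from soft-value teachers to all strictly monotone teachers and found the exact step size at which it ends. In the original setting this step size is $4/5$.

For an arbitrary frozen teacher, the gated student has bounded total shortfall and converges to a policy at least as accurate as the teacher. Whether similar guarantees hold when parameters are shared across prefixes remains open.

\appendix

\section{Proofs}\label{sec:proofs}

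When the prefix is fixed we drop it from the notation and write $p,T,Q,z,\bar c,p^+,W$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Throughout this subsection, set
\[
\kappa=\frac1\eta-1,\qquad x=\frac{[\kappa]_+}{L},\qquad
R(b)=\max_{b\le q\le1}(q-b)(1+\kappa-q).
\]

\paragraph{The scalar inequality behind the threshold.}
The formula for $\eta^\star$ enters only through the following lemma.

\begin{lemma}\label{lem:scalar}
\textup{(a)} If $0<\eta\le\eta^\star(L)$, then $\eta<1$ and $R(b)\le x(1-b+x)$ whenever $x\le b\le1$.

\textup{(b)} If $\eta>\eta^\star(L)$, there is $\bar q\in(x,1]$ with $(\bar q-x)(1+\kappa-\bar q)>x$.
\end{lemma}

\begin{proof}
For $y>0$ and $\theta\in[0,1]$, let $G(y,\theta)=(1-y-\theta)(Ly+\theta)-y$. Then
\begin{equation}\label{eq:G}
\frac{G(y,\theta)}{y}=L(1-\theta)-1-\theta-Ly+\frac{\theta(1-\theta)}{y}
\end{equation}
is strictly decreasing in $y$. Put $x^\star=(1/\eta^\star(L)-1)/L$. We claim that $x^\star>0$ and $\max_{\theta\in[0,1]}G(x^\star,\theta)=0$. As a function of $\theta$, $G(x^\star,\theta)$ is a concave parabola. Its vertex and the value there are
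\[
\theta_0=\frac{1-(1+L)x^\star}{2},\qquad \frac{\bigl(1+(L-1)x^\star\bigr)^2}{4}-x^\star .
\]
If $L\le L_0$, put $\omega=\sqrt{2-L}\ge1/L_0$. Equation~\ref{eq:star} gives $x^\star=(1+\omega)^{-2}$. Since $\omega^2+\omega\ge1$, we have $1+L=3-\omega^2\le(1+\omega)^2$, so $\theta_0\in[0,1/2]$. Also $1+(L-1)x^\star=2/(1+\omega)$, so the value at the vertex is zero. If $L\ge L_0$, then $x^\star=1-1/L$ and $(1+L)x^\star=L-1/L\ge1$. Hence $\theta_0\le0$, and the maximum is $G(x^\star,0)=x^\star(L(1-x^\star)-1)=0$. This proves the claim. In particular $\eta^\star(L)<1$.

(a) Here $\kappa=Lx$ and $x\ge x^\star$, so Equation~\ref{eq:G} gives $G(x,\theta)\le0$ on $[0,1]$. Fix $\theta\in[0,1]$ and consider the inequality
\[
(1-b-\theta)(\kappa+\theta)\le x(1-b+x).
\]
Both sides are affine in $b$. It holds at $b=x$ because $G(x,\theta)\le0$, and at $b=1$ because the left side is nonpositive. It therefore holds in between. Now substitute $\theta=1-q$.

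(b) If $\eta<1$, then $0<x<x^\star$. Take $\theta\in[0,1]$ with $G(x^\star,\theta)=0$. Then $G(x,\theta)>0$, which is the required inequality for $\bar q=1-\theta$. It forces $\bar q>x$, because $\kappa+\theta>0$. If $\eta\ge1$, then $x=0$ and $\bar q=1/(2\eta)$ works.
\end{proof}

\paragraph{Single crossing of the residual.}
For a function $\phi$ on an interval $I\subseteq[0,1]$, define
\begin{equation}\label{eq:gh}
g(q)=q[\phi(q)]_+-(1-q)[-\phi(q)]_+,\qquad h(q)=\phi(q)-\eta g(q).
\end{equation}
If $\phi$ is continuous and nondecreasing, so is $g$. Indeed, $q[\phi]_+$ is a product of nonnegative nondecreasing functions, and $(1-q)[-\phi]_+$ is a product of nonnegative nonincreasing ones. The residual $h$ need not be monotone, but it crosses the relevant level only once.

\begin{lemma}\label{lem:cross}
Let $\phi$ be continuous and piecewise $C^1$ on a compact interval $I\subseteq[0,1]$. Suppose that it satisfies Equation~\ref{eq:slope} and $\phi(\min I)<0<\phi(\max I)$. Let $0<\eta\le\eta^\star(L)$. If $q_*\in I$ satisfies
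\begin{equation}\label{eq:level}
0\le-\eta g(q_*)\le\max_Ih,
\end{equation}
then
\begin{equation}\label{eq:cross}
(q-q_*)\bigl(h(q)-h(q_*)\bigr)\ge0\qquad\text{for all }q\in I.
\end{equation}
\end{lemma}

\begin{proof}
Averaging Equation~\ref{eq:slope} over two intervals with disjoint interiors shows that the secant slope on the right interval is at most $L$ times that on the left interval. In particular, if $\phi$ is constant on a subinterval, it stays constant to the right of it. So $\phi$ has a unique zero $b$, which is interior to $I$, and $g(q)$ has the sign of $q-b$. We have
\begin{equation}\label{eq:hform}
h(q)=\begin{cases}\eta(\kappa+q)\phi(q),&q\le b,\\ \eta(1+\kappa-q)\phi(q),&q\ge b,\end{cases}
\end{equation}
so $h(q)$ also has the sign of $q-b$. Equation~\ref{eq:level} gives $q_*\le b$, and the case $q_*=b$ follows from these signs. Assume $q_*<b$.

Let $M=\sup_{q\in I,\,q>b}\phi(q)/(q-b)$. Equation~\ref{eq:hform} gives $\max_Ih\le\eta MR(b)$. By Equation~\ref{eq:level} and the monotonicity of $g$,
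\begin{equation}\label{eq:budget}
(1-q')|\phi(q')|=-g(q')\le-g(q_*)\le MR(b)\qquad\text{for }q'\in[q_*,b).
\end{equation}

Fix $q'\in[q_*,b)$ and $q\in I$ with $q<q'$. We show that $h(q)\le h(q')$. Let $\sigma\ge0$ be the secant slope of $\phi$ on $[q,q']$. Comparing secant slopes gives
\[
M\le L\sigma,\qquad|\phi(q')|\le L\sigma(b-q').
\]
If $b-q'\le x$, the second inequality gives $|\phi(q')|\le L\sigma x=\kappa\sigma$. If $b-q'>x$, then $b>x$ and $1-q'>1-b+x$. Equation~\ref{eq:budget} and Lemma~\ref{lem:scalar}(a) then give
\[
|\phi(q')|\le\frac{MR(b)}{1-b+x}\le Mx\le\kappa\sigma .
\]
In both cases,
\[
h(q')-h(q)=\eta(q'-q)\bigl[(\kappa+q)\sigma-|\phi(q')|\bigr]\ge0 .
\]
Taking $q'=q_*$ proves Equation~\ref{eq:cross} to the left of $q_*$. Taking $q=q_*$ proves it on $(q_*,b)$. From $b$ onward it holds because $h\ge0>h(q_*)$ there.
\end{proof}

\paragraph{(i) Task success.}
As in \citet{lin2026}, this part combines the monotonicity of $g$ with Equation~\ref{eq:pdl}. Fix a prefix. If $T=p$ there, then $\bar c=0$ and $p^+=p$, so every local claim holds with equality.

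Otherwise, shift $\phi=\phi_s$ by a constant so that $z=\phi(Q)$. Then $\bar c=g(Q)$. Since $z$ takes both signs, $\phi(\min I)<0<\phi(\max I)$ for $I=I_s$. Hence $\bar c$ takes both signs and $p^+\ne p$. As $W=\E_pe^{\eta g(Q)}$, the intermediate value theorem gives $q_*\in I$ with $\eta g(q_*)=\log W$. Thus
\begin{equation}\label{eq:sign}
p^+(a)-p(a)=p(a)\bigl(e^{\eta(g(Q(a))-g(q_*))}-1\bigr).
\end{equation}
Whenever this difference is nonzero, it has the strict sign of $Q(a)-q_*$. Therefore
\[
\sum_a\bigl(p^+(a)-p(a)\bigr)Q(a)=\sum_a\bigl(p^+(a)-p(a)\bigr)\bigl(Q(a)-q_*\bigr)>0 .
\]
Equation~\ref{eq:pdl} with $r=p^+$ proves (i). It also proves strictness, because $p^+$ has full support.

\paragraph{(ii) Teacher KL.}
Keep the notation of the previous paragraph, with $T\ne p$. Since $pe^{\eta\bar c}=Te^{-h(Q)}$,
\begin{equation}\label{eq:ratio}
\log\frac{p^+}{T}=-h(Q)-\log W,\qquad W=\E_Te^{-h(Q)} .
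\end{equation}
Expanding the three divergences gives
\begin{align*}
\KL(p\Vert T)-\KL(p\Vert p^+)-\KL(p^+\Vert T)
&=\sum_a\bigl(p(a)-p^+(a)\bigr)\log\frac{p^+(a)}{T(a)}\\
&=\E_{p^+}h(Q)-\E_ph(Q).
\end{align*}
We must show that this is nonnegative.

\emph{Case $W\le1$.} Equation~\ref{eq:ratio} gives $0\le-\log W\le\max_Ih$, which is Equation~\ref{eq:level}. By Lemma~\ref{lem:cross} and Equation~\ref{eq:sign},
\[
\E_{p^+}h(Q)-\E_ph(Q)=\sum_a\bigl(p^+(a)-p(a)\bigr)\bigl(h(Q(a))-h(q_*)\bigr)\ge0 .
\]

\emph{Case $W>1$.} Equation~\ref{eq:ratio} gives $\E_{p^+}h(Q)=-\KL(p^+\Vert T)-\log W<0$. Both $e^{\eta\bar c}-1$ and $h(Q)$ have the sign of $z$, so their product is nonnegative. Hence
\[
\E_{p^+}h(Q)\ge W\,\E_{p^+}h(Q)=\E_p\bigl[e^{\eta\bar c}h(Q)\bigr]\ge\E_ph(Q).
\]
This proves Equation~\ref{eq:pyth}.

\paragraph{(iii) Failure above the threshold.}
Take $\bar q$ from Lemma~\ref{lem:scalar}(b). For $\varepsilon>0$, put
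\[
u_1=x+\varepsilon,\qquad u_0=u_1+\varepsilon/L,\qquad v=\bar q-x-2\varepsilon .
\]
By that lemma, we can fix $\varepsilon$ so small that $v>0$ and $u_0<v(1+\kappa-\bar q)$. Since $u_1>\kappa/L$, there is $\gamma$ with $\varepsilon/L<\gamma<\eta(\varepsilon/L+\varepsilon u_1)$. These choices give
\begin{equation}\label{eq:exponents}
\gamma+\eta(1-\varepsilon)u_1<\eta u_0<v(1-\eta\bar q),\qquad\gamma+u_1>u_0 .
\end{equation}

At the initial prefix, give the tokens $0,1,2$ the values and log-ratios
\[
Q=(0,\varepsilon,\bar q),\qquad z=\beta(-u_0,-u_1,v).
\]
The piecewise linear interpolant has slope $\beta/L$ on $[0,\varepsilon]$ and slope $\beta$ on $[\varepsilon,\bar q]$. It satisfies Equation~\ref{eq:slope}, and it is linear when $L=1$. Define
\[
p(1)=e^{-\beta\gamma},\qquad
p(2)=\frac{1-p(1)e^{-\beta u_1}-(1-p(1))e^{-\beta u_0}}{e^{\beta v}-e^{-\beta u_0}},
\]
and $p(0)=1-p(1)-p(2)$. Then $\sum_ap(a)e^{z(a)}=1$. As $\beta\to\infty$, we have $p(2)\sim e^{-\beta v}$ and $p(0)\to1$. So for large $\beta$, both $p$ and $T=pe^z$ are distributions of full support.

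The three unnormalized weights $p(a)e^{\eta\bar c(a)}$ are asymptotic to
\[
e^{-\beta\eta u_0},\qquad e^{-\beta(\gamma+\eta(1-\varepsilon)u_1)},\qquad e^{-\beta v(1-\eta\bar q)} .
\]
By Equation~\ref{eq:exponents}, $p^+(1)\to1$. The entropy of $p^+$ is at most $\log3$, and $T(1)=e^{-\beta(\gamma+u_1)}$. Therefore
\[
\KL(p^+\Vert T)\ge p^+(1)\,\beta(\gamma+u_1)-\log3,\qquad\KL(p\Vert T)=-\E_pz\le\beta u_0 .
\]
The difference tends to infinity, because $\gamma+u_1>u_0$.

It remains to realize the values $Q$ with one prompt and $H=2$. After a first token $a$ with $Q(a)\in\{0,1\}$, the verifier returns $Q(a)$ and the student is uniform. After any other first token $a$, the verifier accepts exactly when the second token is $0$. The student emits that token with probability $Q(a)$ and splits the remaining mass equally. At all second-step prefixes, take the soft-value teacher with $\beta_s=1$. This completes the proof. \qed

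\subsection{Proof of Proposition~\ref{prop:f}}

Fix a prefix with $T\ne p$, and use the notation of Appendix~\ref{sec:pf-main}. We showed there that Equation~\ref{eq:cross} holds when $W\le1$.

If $W>1$, consider $\hat\phi(q)=-\phi(1-q)$ on $1-I$. It satisfies the hypotheses of Lemma~\ref{lem:cross}, because the slope condition now holds in both orders. The associated functions are $\hat g(q)=-g(1-q)$ and $\hat h(q)=-h(1-q)$. By Equation~\ref{eq:ratio},
\[
0\le-\eta\hat g(1-q_*)=\log W\le-\min_Ih=\max_{1-I}\hat h .
\]
Applying the lemma at $1-q_*$ and reflecting back gives Equation~\ref{eq:cross} in this case too.

Let $\rho=p/T$, $\rho^+=p^+/T$ and $\lambda=e^{-h(q_*)}/W$. Equations~\ref{eq:cross}, \ref{eq:sign} and \ref{eq:ratio} show that $\rho\ge\rho^+\ge\lambda$ where $Q\le q_*$, and that $\rho\le\rho^+\le\lambda$ where $Q\ge q_*$. Let $f'$ be the right derivative of $f$, which is nondecreasing. By convexity and $\E_T\rho=\E_T\rho^+=1$,
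\begin{align*}
D_f(p\Vert T)-D_f(p^+\Vert T)&\ge\E_T\bigl[f'(\rho^+)(\rho-\rho^+)\bigr]\\
&=\E_T\bigl[(f'(\rho^+)-f'(\lambda))(\rho-\rho^+)\bigr]\ge0 .
\end{align*}
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:run}}

\paragraph{One step at one prefix.}
Let $w(a)=Q(a)$ if $z(a)>0$, and $w(a)=1-Q(a)$ otherwise. Then $\bar c=wz$ and $0\le w\le1$.

\begin{lemma}\label{lem:local}
Let $p,T$ have full support, let $Q$ be any vector with entries in $[0,1]$, and let $0<\eta\le1$. Put $z^+=\log(T/p^+)$. Then
\begin{itemize}
\item[(a)] $\KL(T\Vert p)-\KL(T\Vert p^+)=\eta\E_T\bar c-\log W\ge\frac\eta2\sum_aw(a)(T(a)-p(a))^2$;
\item[(b)] $\TV(T,p^+)\le\TV(T,p)$;
\item[(c)] $\max z^+-\min z^+\le\max z-\min z$;
\item[(d)] $\E_T\psi(z)-\E_T\psi(z^+)\ge\eta\,[\E_TQ-\E_pQ]_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde z=(1-\eta w)z$ and $\tilde p=pe^{\eta wz}=Te^{-\tilde z}$, so that $p^+=\tilde p/W$ and $z^+=\tilde z+\log W$. Each $\tilde p(a)$ is a weighted geometric mean of $p(a)$ and $T(a)$. It lies between them, and the AM--GM inequality gives
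\begin{equation}\label{eq:amgm}
\tilde p-p\le\eta w(T-p).
\end{equation}

(a) The equality is immediate from Equation~\ref{eq:update}. By $\log W\le W-1$ and Equation~\ref{eq:amgm},
\[
\eta\E_T\bar c-\log W\ge\eta\sum_aw(a)\Bigl(T(a)\log\frac{T(a)}{p(a)}-T(a)+p(a)\Bigr).
\]
The function $u\mapsto u\log(u/p(a))-u+p(a)$ and its derivative vanish at $p(a)$. Its second derivative is at least one on $(0,1]$, which proves (a).

(b) If $W\ge1$, then $[p^+-T]_+\le[\tilde p-T]_+\le[p-T]_+$ at each token. If $W\le1$, then $[T-p^+]_+\le[T-\tilde p]_+\le[T-p]_+$. Sum over tokens.

(c) Since $\min z\le0\le\max z$, every $\tilde z(a)$ lies in $[\min z,\max z]$. Adding $\log W$ does not change the range.

(d) Define the nonnegative quantities
\[
P=\sum_{z>0}w(T-p),\qquad N=\sum_{z<0}w(p-T),\qquad D=\sum_{z>0}T\bigl(\psi(z)-\psi(\tilde z)\bigr),
\]
where the sums run over tokens. Both $P$ and $N$ are at most $\TV(T,p)$. By the definition of $w$,
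\begin{equation}\label{eq:adv}
\E_TQ-\E_pQ=P+N-\TV(T,p)\le\min\{P,N\}.
\end{equation}
For $u>0$, the derivative $\psi'(u)=\int_0^1e^{-\theta u}d\theta$ is decreasing and lies in $[e^{-u},1]$. On tokens with $z>0$ we have $0\le\tilde z\le z$, which gives two lower bounds:
\begin{align*}
T\bigl(\psi(z)-\psi(\tilde z)\bigr)&\ge T\,(z-\tilde z)\,\psi'(z)=\eta w(T-p),\\
T\bigl(\psi(z)-\psi(\tilde z)\bigr)&\ge T\,(e^{-\tilde z}-e^{-z})=\tilde p-p .
\end{align*}
The first yields $D\ge\eta P$. The second, together with Equation~\ref{eq:amgm} on tokens with $z<0$, yields
\[
\log W\le\sum_a\bigl(\tilde p(a)-p(a)\bigr)\le D-\eta N .
\]
The function $\psi$ is nondecreasing and $1$-Lipschitz, so $\psi(z^+)\le\psi(\tilde z)+[\log W]_+$. Also $\psi(z)=\psi(\tilde z)=0$ where $z\le0$. Hence
\[
\E_T\psi(z)-\E_T\psi(z^+)\ge D-[D-\eta N]_+=\min\{D,\eta N\}\ge\eta\min\{P,N\}.
\]
The right side is nonnegative, so Equation~\ref{eq:adv} proves (d).
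\end{proof}

\paragraph{(i) and (ii) Teacher matching and total shortfall.}
Part (i) is Lemma~\ref{lem:local}(a) and (b). For (ii), apply Lemma~\ref{lem:local}(d) at each prefix with $Q=Q^{p^k}(s,\cdot)$. Sum along a trajectory drawn from $T$ and take expectations. Equation~\ref{eq:pdl} with $r=T$ gives
\begin{equation}\label{eq:descent}
\Psi(p^k)-\Psi(p^{k+1})\ge\eta\bigl[J(T)-J(p^k)\bigr]_+ .
\end{equation}
Since $\Psi\ge0$, summing over $k$ proves Equation~\ref{eq:regret}.

The lemma also applies to every realization of an estimate of $Q$ in $[0,1]$. If the estimate is conditionally unbiased, Jensen's inequality for $[\,\cdot\,]_+$ gives Equation~\ref{eq:descent} in conditional expectation. This proves the claim about estimated values.

\paragraph{(iii) Convergence and the limit.}
By Lemma~\ref{lem:local}(c) and $\min z\le0$, the log-ratios are bounded above uniformly in $k$. So all token probabilities, and hence all continuation probabilities, stay bounded away from zero. There is therefore $m\in(0,1)$ such that, for all $k$, we have $p^k(a\mid s)\ge m$ everywhere and $Q^{p^k}(s,a)\in[m,1-m]$ on undecided tokens.

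Fix a prefix. Let $F$ be the polytope of distributions $r$ with $r\ge T$ on winning tokens, $r\le T$ on losing tokens, and $r=T$ on undecided tokens. It contains $T$. Let $\xi_k$ be the vector of constraint violations of $p^k$. Its entries on the three classes are $[T-p^k]_+$, $[p^k-T]_+$ and $|p^k-T|$. A violated constraint has $w=1$ in the first two classes and $w\ge m$ in the third. Thus $\sum_aw(T-p^k)^2\ge m\|\xi_k\|_2^2$.

We have $\bar c\ge0$ on winning tokens and $\bar c\le0$ on losing tokens, so $\E_r\bar c\ge\E_T\bar c$ for all $r\in F$. Lemma~\ref{lem:local}(a) then gives
\begin{equation}\label{eq:fejer}
\KL(r\Vert p^k)-\KL(r\Vert p^{k+1})=\eta\E_r\bar c-\log W\ge\frac{\eta m}2\|\xi_k\|_2^2\qquad(r\in F).
\end{equation}

The bound of \citet{hoffman1952} states that, for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the norm of that point's violations. So $\operatorname{dist}_2(p^k,F)\le C\|\xi_k\|_2$ for some $C\ge1$ independent of $k$. Let $r_k$ minimize $\KL(r\Vert p^k)$ over $F$, and let $\Delta_k$ be the minimum. From $\KL(r\Vert p^k)\le\sum_a(r-p^k)^2/p^k$ we get $\Delta_k\le C^2\|\xi_k\|_2^2/m$. Equation~\ref{eq:fejer} with $r=r_k$ now yields
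\[
\Delta_{k+1}\le\Bigl(1-\frac{\eta m^2}{2C^2}\Bigr)\Delta_k .
\]
Equation~\ref{eq:fejer} and Pinsker's inequality also give $\|p^j-r_k\|_1\le\sqrt{2\Delta_k}$ for all $j\ge k$. Hence $p^k$ converges to some $p^\infty\in F$, with $\|p^k-p^\infty\|_1\le2\sqrt{2\Delta_k}$.

The limit has full support. Since it lies in $F$ at each prefix,
\[
\sum_a\bigl(p^\infty(a)-T(a)\bigr)Q^{p^\infty}(a)=\sum_{a\text{ winning}}\bigl(p^\infty(a)-T(a)\bigr)=\TV(T,p^\infty).
\]
Equation~\ref{eq:pdl} with $r=T$ and $p=p^\infty$ proves Equation~\ref{eq:limit}.

\paragraph{Optimality.}
Take $H=1$, with a winning token $1$ and a losing token $0$. Let $T(1)=\delta$, and let $y_k$ be the teacher's log-odds of token $1$ minus those of $p^k$. Start from $y_0=y>0$. While $y_k\ge0$ we have $\bar c=z$, so $y_{k+1}=(1-\eta)y_k$. Moreover,
\[
J(T)-J(p^k)=\frac{\delta(1-\delta)(1-e^{-y_k})}{1-\delta+\delta e^{-y_k}}\ge\delta(1-\delta)(1-e^{-y_k}),
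\qquad\Psi(p^0)\le\delta y .
\]
The last inequality uses $\psi(z(1))\le z(1)\le z(1)-z(0)=y$.

For $\eta\le1$, concavity gives $1-e^{-y_k}\ge(1-\eta)^k(1-e^{-y})$. The total shortfall is therefore at least $\delta(1-\delta)(1-e^{-y})/\eta$. Its ratio to $\Psi(p^0)/\eta$ is at least $(1-\delta)(1-e^{-y})/y$, which tends to one as $\delta,y\to0$.

For $\eta>1$, the term $k=0$ alone exceeds $\Psi(p^0)/\eta$ when $\delta$ and $y$ are small, so (ii) fails. Finally, fix $\delta<\min\{1/2,1-1/\eta\}$ and let $y\to\infty$. Then $p^0(1)\to0$ and $p^1(1)\to1$. In one step, total variation rises from $\delta+o(1)$ to $1-\delta+o(1)$, and forward KL rises from $\delta y+O(1)$ to $(1-\delta)(\eta-1)y+O(1)$. So (i) fails as well. \qed

\end{document}
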